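# Regression discontinuity designs under dependent censoring with an unknown copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients may leave a study for unrecorded reasons that also affect their risk of the event. Existing regression discontinuity (RD) methods for censored data exclude this possibility. We extend the limit theorem of Cho, Hu and Ghosh (2019), for outcomes restricted to a finite horizon, to failure and censoring times linked by an unknown Archimedean copula. The copula and both margins are nonparametric, and under dependence the failure distribution must vary with the forcing variable or the treatment. Our sharp and fuzzy RD estimators are asymptotically normal at rate $n^{2/5}$ and attain the efficiency bound of the model in which the copula and the censoring distribution are known. This holds when the derivative of the generator has smoothness $s>2$. For $1<s<2$, no estimator attains that rate uniformly.

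## 1 Introduction

In an RD design, treatment is assigned, exactly or with some probability, according to whether a forcing variable exceeds a cutoff. The jump in the mean outcome at the cutoff has a causal interpretation even when treatment is confounded (Hahn, Todd and Van der Klaauw, 2001). Clinical guidelines produce many such cutoffs, and the outcome is often a censored time to event.

Cho, Hu and Ghosh (2019) apply local linear regression to inverse probability of censoring weighted (IPCW) and doubly robust (DR) transformations of the outcome. Their main theorem gives asymptotic normality at rate $n^{2/5}$ when censoring is independent of the failure time, the forcing variable and the treatment. Adeleke, Baio and O'Keeffe (2022) use accelerated failure time models, and Stoltenberg (2022) studies hazards. Sandqvist (2024) and Schuessler et al. (2026) let censoring depend on recorded covariates and estimate the nuisance functions nonparametrically. All of this work treats censoring as ignorable given what is observed. The design thus protects against unmeasured confounding of treatment, while the analysis assumes that there is none for dropout.

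Dependent censoring is commonly modeled with a copula. Zheng and Klein (1995), Rivest and Wells (2001) and Braekers and Veraverbeke (2005) take the copula as known. Czado and Van Keilegom (2023), Hiabu, Lo and Wilke (2023) and Crommen, Beyhum and Van Keilegom (2025) estimate a parametric copula. Identification through covariates goes back to Heckman and Honoré (1989). The closest work is Tedesco (2026), who identifies an Archimedean generator nonparametrically from one covariate that shifts only the censoring margin, and proves a consistency result. We use the same identification principle with the two margins exchanged and claim no novelty for it. RD inference requires more. The generator must be recovered faster than $n^{-2/5}$, although the conditional survival curves from which it is learned are themselves estimated nonparametrically.

In this paper, we construct such an estimator of the generator and use it to obtain efficient RD inference. To our knowledge, this is the first limit theorem for an RD estimator under censoring that depends on the failure time through an unknown copula. Section 2 reviews the uncensored case, and Section 3 gives the data structure and assumptions. Section 4 presents the method and the theorems. Section 5 discusses limitations. Proofs are in the Supplementary Materials.

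## 2 Review of RD design for uncensored data

Let $W$ be the forcing variable, with density $g$ and cutoff $w_0$. Let $Z\in\{0,1\}$ be the treatment and $Y$ the outcome. Write $\mu(w)=E(Y\mid W=w)$, $p(w)=E(Z\mid W=w)$ and $[f]=f(w_0+)-f(w_0-)$. The estimand is
$$\tau=[\mu]/\tau^Z,\qquad \tau^Z=[p].$$
Under the usual continuity and monotonicity assumptions, $\tau$ is the average effect among compliers at the cutoff. The design is sharp if $Z=I(W\ge w_0)$.

Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$, and let $h$ be a bandwidth. The difference between the right and left local linear intercepts has the form $\sum_i\omega_iY_i$. With $\ell_j=\int_0^1u^jK(u)\,du$, define
$$K^*(u)=\operatorname{sign}(u)K(u)\frac{\ell_2-\ell_1|u|}{\ell_0\ell_2-\ell_1^2},\qquad \rho=\frac12\int_0^1u^2K^*(u)\,du,\qquad \upsilon=\frac{\int_0^1K^*(u)^2du}{g(w_0)}.$$

We use the following standard facts (Fan and Gijbels, 1996). They hold when $g$ is positive and continuous at $w_0$, $h\to0$ and $nh\to\infty$.

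- Uniformly in $i$, $nh\,g(w_0)\omega_i-K^*\{(W_i-w_0)/h\}=o_p(1)$. On each side, $nh\sum\omega_i^2\to\upsilon$ in probability.
- The weights vanish outside $|W_i-w_0|\le h$. On each side they are Lipschitz in $W_i$ with constant $O_p\{1/(nh^2)\}$.
- If $f$ is twice continuously differentiable up to the cutoff on each side, then $\sum_i\omega_if(W_i)=[f]+h^2\rho[f'']+o_p(h^2)$.

## 3 Extension to dependent censoring: data structure and assumptions

Let $T$ and $C$ be the failure and censoring times, and put $X=(W,Z)$. We observe $n$ independent copies of $O=(\tilde T,\Delta,X)$, where $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. Follow-up is used until a time $\bar L$. For a horizon $L<\bar L$, the outcome is
$$Y=-\int I(T\le t)\,\nu(dt),$$
where $\nu$ is a nonzero measure on $(0,L]$ with $\int t^{1/2}\nu(dt)<\infty$. Up to additive constants, $\nu(dt)=dt/t$ gives $\log(T\wedge L)$, $\nu(dt)=dt$ gives $T\wedge L$, and a point mass at $L$ gives $I(T>L)$.

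Write $S(t\mid x)=P(T>t\mid X=x)$, $H_x(t)=P(\tilde T>t\mid X=x)$ and $m(x)=E(Y\mid X=x)$. After restriction to a fixed window and rescaling, $|W-w_0|\le1$.

A *stratum* $k$ is a combination of a side of the cutoff and a treatment value $z_k$ that has positive probability. Its boundary point is $x_k=(w_0\pm,z_k)$, and $p_k=P(Z=z_k\mid W=w_0\pm)$. The Hölder norm $\|\cdot\|_{C^s}$ controls $\lceil s\rceil-1$ derivatives and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the last one.

We assume the following, for constants $s>1$, $M$ and $u_0>0$. Only $s$ is used by the estimator.

1. There are a convex decreasing function $\phi$ with $\phi(1)=0$ and a survival function $G$ such that
$$P(T>t,\,C>t'\mid X=x)=\phi^{-1}\big[\phi\{S(t\mid x)\}+\phi\{G(t')\}\big],\qquad t,t'\le\bar L.$$
We put $\psi=-\phi'$, normalize $\psi(1)=1$, and write $r(u)=u\psi(u)$.
2. Either (a) $\phi=-\log$, or (b) $\operatorname{Var}\{S(t\mid X)\}\ge t^2/M$ for $t\le\bar L$.
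3. $H_x(\bar L)\ge2u_0$ for all $x$, and $\|r\|_{C^s[u_0,1]}\le M$.
4. On $[0,\bar L]$, $S(\cdot\mid x)$ and $G$ have densities that are bounded by $M$ and $M$-Lipschitz in $t$. The first is $M$-Lipschitz in $w$ within each stratum, and the second is at least $1/M$.
5. The density $g$ lies in $[1/M,M]$ and is continuous at $w_0$. On each side, $p$ is identically 0, identically 1, or takes values in $[1/M,1-1/M]$. On each side, $\mu$ and $p$ have second derivatives that are bounded by $M$ and continuous up to the cutoff. Finally, $|\tau^Z|\ge1/M$.

The random censoring assumption of Cho, Hu and Ghosh implies Conditions 1 and 2(a), and corresponds to $r\equiv1$. Condition 2(b) asks that the forcing variable or the treatment be prognostic. It is equivalent, up to the constant, to the same bound for the observable function $H_X(t)$. The analyst need not know which part of Condition 2 holds.

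Condition 1 holds if an unobserved frailty $V$, independent of $X$, multiplies both hazards, and $T$ and $C$ are independent given $(V,X)$. Then $\phi^{-1}$ is the Laplace transform of $V$ (Oakes, 1989), and $r\in C^s$ whenever $E(V^{s+1})<\infty$. The Clayton and Frank generators are smooth enough for every $s$.

Ignoring the dependence causes a bias that does not vanish. Take a sharp design with $\phi(u)=1/u-1$, $G(t)=1/(1+t)$ and $S(t\mid x)=1/(1+\lambda t)$, where $\lambda=1$ on the left and $\lambda=3$ on the right. The same observed law arises when $T$ and $C$ are independent given $X$ and $T$ has survival function $\{1+(\lambda+1)t\}^{-\lambda/(\lambda+1)}$ (Tsiatis, 1975). The true effect on survival to time 3 is $-0.15$. Any estimator that is consistent under conditionally independent censoring converges instead to $13^{-3/4}-7^{-1/2}\approx-0.23$.

## 4 Proposed Methodology

### 4.1 Transformations under dependent censoring

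For a law $P$ of $(\tilde T,\Delta)$, let $H(t)=P(\tilde T>t)$ and $F^d(t)=P(\tilde T\le t,\Delta=d)$. Define
$$A^d(t;P)=\int_0^t\psi\{H(v-)\}\,dF^d(v),\qquad S(t;P)=\phi^{-1}\{A^1(t;P)\}.$$
For the conditional law $P_x$ given $X=x$, the copula-graphic identities state that
$$S(t;P_x)=S(t\mid x),\qquad A^0(t;P_x)=\phi\{G(t)\}.\tag{1}$$
The influence functions of $A^d(t;P)$ and of $-\int\{1-S(t;P)\}\nu(dt)$ are
$$a^d_t(O;P)=I(\Delta=d,\tilde T\le t)\,\psi\{H(\tilde T-)\}-A^d(t;P)+\int_0^t\psi'\{H(v-)\}\{I(\tilde T\ge v)-H(v-)\}\,dF^d(v),$$
$$\xi(O;P)=-\int\frac{a^1_t(O;P)}{\psi\{S(t;P)\}}\,\nu(dt).$$

The right side of the second identity in (1) does not depend on $x$, and we use this twice. First, it determines $\psi$. Second, it provides control variates. Under dependence, the censoring times are informative about survival, and the control variates recover this information.

Accordingly, let $\xi_k^*$ be the residual from projecting $\xi(\cdot;P_{x_k})$ onto the closed linear span of $\{a^0_t(\cdot;P_{x_k}):t\le\bar L\}$ in $L^2(P_{x_k})$. Put $v_k=E\{(\xi_k^*)^2\}$, the expectation being under $P_{x_k}$.

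### 4.2 Estimation

Divide each side into bins of width $b=1/\lceil n^{1/3}\rceil$. A *cell* $c$ is the intersection of a bin with a stratum. It contains $N_c$ observations, has weight $\pi_c=N_c/n$, and has empirical functions $\hat H_c$ and $\hat F^d_c$. Binning before smoothing follows Brown, Cai and Zhou (2008).

**Step 1: the generator.** Split each cell, by the order of the indices, into three parts of nearly equal size. Denote their empirical functions by a second subscript. Separate subsamples remove own-observation bias, as in Newey and Robins (2018).

Let $\delta=1/\lceil n^{1/(2s+1)}\rceil$. Let $\mathcal V$ be the space of piecewise polynomials of degree at most $\lceil s\rceil-1$ on the partition of $[0,1]$ into intervals of length $\delta$. For $q\in\mathcal V$, put $q_c(t)=q\{\hat H_{c,1}(t)\}$, $\bar q=\sum_c\pi_cq_c$, and
$$U_n(\tilde r,q)=\sum_c\pi_c\int_0^{\bar L}\frac{\tilde r\{\hat H_{c,2}(t)\}}{\hat H_{c,2}(t)}\,\frac{q_c(t)-\bar q(t)}{t+\delta}\,d\hat F^0_{c,3}(t),\qquad \|q\|_n^2=\sum_c\pi_c\int_0^{\bar L}\frac{q_c(t)^2}{t+\delta}\,dt .$$
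Let $\hat r$ be a measurable minimizer of $\|\tilde r-1\|_{C^s[0,1]}$ subject to
$$\tilde r(1)=1,\qquad |U_n(\tilde r,q)|\le\delta^s\log n\,\|q\|_n\quad\text{for all }q\in\mathcal V.\tag{2}$$
This is a convex program of the type introduced by Candès and Tao (2007). It selects the generator closest to independence among those compatible with the data. Put $\hat\psi(u)=\hat r(u)/u$ and $\hat\phi(u)=\int_u^1\hat\psi$.

**Step 2: cell estimates.** Let $\hat A^d_c(t)=\int_0^t\hat\psi\{\hat H_c(v-)\}\,d\hat F^d_c(v)$. Let $\hat S_c(t)$ be the largest root of $\hat\phi(u)=\hat A^1_c(t)$ in $(0,1]$, and put $\hat m_c=-\int\{1-\hat S_c(t)\}\nu(dt)$.

**Step 3: augmentation.** Let $J=\lceil\log n\rceil$ and $t_j=j\bar L/J$ for $1\le j<J$. Write $\hat{\mathbf A}_c=\{\hat A^0_c(t_j)\}_j$ and $\mathbf a=(a^0_{t_j})_j$. Let $\xi_n$ denote $\xi$ with $\nu$ restricted to $[1/J,L]$.

Let $c_k$ be the cell of stratum $k$ next to the cutoff. For $i\in c_k$, compute the plug-in values $\hat\xi_i$ of $\xi_n$ and $\hat{\mathbf a}_i$ of $\mathbf a$, using $\hat\psi$ and the estimates from that cell. Let $\hat\beta_k$ minimize
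$$\frac1{N_{c_k}}\sum_{i\in c_k}(\hat\xi_i-\beta^T\hat{\mathbf a}_i)^2+\frac{|\beta|^2}{J}.$$
For an observation $i$ in cell $c$ of stratum $k$, the transformed response is
$$\hat Y_i=\hat m_c-\hat\beta_k^T\Big(\hat{\mathbf A}_c-\sum_{c'}\pi_{c'}\hat{\mathbf A}_{c'}\Big).$$
The estimated censoring curves play the role of the covariates in Calonico et al. (2019). Our estimator is
$$\hat\tau=\frac{\sum_i\omega_i\hat Y_i}{\sum_i\omega_iZ_i}.$$
If any step is undefined, an event whose probability tends to zero, we set $\hat\tau=0$.

### 4.3 Asymptotic Theory

Define
$$B=\rho\,\frac{[\mu'']-\tau[p'']}{\tau^Z},\qquad \Sigma=\frac{\upsilon(\sigma_+^2+\sigma_-^2)}{(\tau^Z)^2},$$
$$\sigma_\pm^2=\operatorname{Var}\{m(X)-\tau Z\mid W=w_0\pm\}+\sum_{k\text{ on side }\pm}p_kv_k .$$

**Theorem 1.** *Suppose that Conditions 1–5 hold with $s>2$, and that $h\asymp n^{-1/5}$. Then*
$$\sqrt{nh}\,(\hat\tau-\tau-h^2B)\xrightarrow{d}N(0,\Sigma).$$
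*More generally, this holds for any $s>1$ and $h\asymp n^{-\alpha}$ with $1/5\le\alpha<1/3$ and $\alpha>1/(2s+1)$.*

**Corollary 1.** *In a sharp design, the conclusion holds with $B=\rho[\mu'']$ and $\Sigma=\upsilon(v_++v_-)$, where $\pm$ labels the two strata.*

The bias is the same as for uncensored data. The theorem covers every shared frailty with a finite moment of order greater than three, subject to the remaining conditions.

The pair $(\phi,G)$ may also differ between prespecified groups of strata, provided that Conditions 1–4 hold within each group. Step 1 and the centering in Step 3 are then carried out by group, and Lemmas 1–6 apply to each group separately. In particular, treatment may change both the censoring distribution and the dependence if $W$ is prognostic in each arm.

We next show that $\Sigma$ cannot be improved. Let $\tau_h(P)$ be the population version of the local linear estimator, so that $\tau_h(P)=\tau+h^2B+o(h^2)$. Consider local alternatives $P_{n,\theta}$ that keep $\phi$, $G$ and $g$ fixed. Put
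$$\epsilon(w)=\theta(nh)^{-1/2}\varkappa\{(w-w_0)/h\},$$
where $\varkappa$ is bounded and supported on $[-1,1]$. In stratum $k$, the alternatives make two changes:

- The cause-specific failure hazard is multiplied by $1+\epsilon(w)\eta_k(t)$, with $\eta_k$ Lipschitz.
- $P(Z=z_k\mid W=w)$ is multiplied by $1+\epsilon(w)\{\chi_k-E(\chi_{k(X)}\mid W=w)\}$, with $\chi_k$ constant.

An estimator $\tilde\tau$ based on follow-up until $\bar L$ is *regular* if $\sqrt{nh}\{\tilde\tau-\tau_h(P_{n,\theta})\}$ has the same limit law along all such alternatives. The comparison is thus among estimators with a common smoothing bias.

**Theorem 2.** *Suppose that the assumptions of Theorem 1 hold.*

*(a) The estimator $\hat\tau$ is regular. The limit law of every regular estimator has variance at least $\Sigma$, even if that estimator uses the true $\phi$ and $G$.*

*(b) Suppose that censoring is independent, and let $Q(u,x)=E(Y\mid T>u,X=x)$. Let $\Sigma^{DR}$ be the asymptotic variance of the local linear estimator based on the DR transformation with the true $G$ and a bounded working regression $Q^*(u,w)$ that has one-sided limits at $w_0$. The choice $Q^*=0$ gives IPCW. Then*
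$$\Sigma^{DR}-\Sigma=\frac{\upsilon}{(\tau^Z)^2}\sum_kp_k\int_0^L\{Q^*(u,w_0\pm)-Q(u,x_k)\}^2\,\frac{S(u\mid x_k)}{G(u)^2}\,d\{1-G(u)\}\ \ge0,$$
*where $\pm$ is the side of stratum $k$.*

Under independence, therefore, allowing for an unknown copula costs nothing to first order. In a sharp design, $\Sigma$ equals the best variance of Cho, Hu and Ghosh. In a fuzzy design, it is strictly smaller whenever $Q(\cdot,x_k)$ differs between two strata on the same side. The sign and covariance conditions of their Theorem 2 are not needed.

The last result shows that the threshold $s=2$ cannot be lowered. Let $\mathcal P$ be the set of sharp designs that satisfy Conditions 1, 2(b) and 3–5 with given constants. The notation $\tilde O_p$ omits powers of $\log n$.

**Theorem 3.** *Let $1<s\le2$ and $h\asymp n^{-1/5}$. Then $\hat\tau-\tau=\tilde O_p(n^{-s/(2s+1)})$ uniformly over $\mathcal P$. If $M$ is large enough and $u_0$ is small enough, there is $\kappa>0$ such that*
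$$\liminf_n\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P}P\big(|\tilde\tau-\tau|\ge\kappa\,n^{-s/(2s+1)}\big)>0 .$$

A related connection between frailty moments and rates appears in Ishwaran (1996).

### 4.4 Variance estimation

Let $\hat v_k$ be the mean squared residual in Step 3. Let $\hat p_k$ be the fraction of the bin next to the cutoff that lies in stratum $k$. Estimate $\sigma_\pm^2$ by substituting $\hat v_k$, $\hat p_k$, $\hat m_{c_k}$ and $\hat\tau$ in its definition, and put
$$\hat V=\Big(\sum_i\omega_iZ_i\Big)^{-2}\Big(\hat\sigma_+^2\sum_{W_i\ge w_0}\omega_i^2+\hat\sigma_-^2\sum_{W_i<w_0}\omega_i^2\Big).$$
The proof of Theorem 1 shows that $nh\hat V\to\Sigma$ in probability. If $\Sigma>0$ and $\alpha>1/5$, the usual Wald interval is therefore asymptotically valid.

## 5 Conclusion

When censoring is unrelated to the forcing variable and the treatment, it need not also be independent of the failure time. Unknown Archimedean dependence can be estimated accurately enough to leave first-order RD inference efficient.

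Several limitations remain.

- Relative to Cho, Hu and Ghosh, we require a finite horizon and the additional regularity in Conditions 3–5.
- Our model does not contain the covariate-dependent ignorable models of Sandqvist (2024) and Schuessler et al. (2026). The example in Section 3 shows that no estimator can be consistent under both.
- Condition 2(b) requires the failure hazard at time zero to vary with $X$, and the normalization $\psi(1)=1$ excludes the Gumbel copula.
- At $s=2$, our bounds differ by a logarithmic factor.
- The results are asymptotic, and we have not studied finite-sample performance.

# Supplementary Materials

## A Notation and preliminary bounds

Constants in $\lesssim$ depend only on $s,M,u_0,L,\bar L,\nu$ and $K$. The exponent $\varepsilon>0$ may change from line to line. Put
$$\bar s=\min(s,2),\qquad \varrho_n=n^{-1/3}\log n,\qquad \varpi(t)=1/(t+\delta).$$
Since $s>1$, both $\varrho_n/\delta$ and $\varrho_n^{\bar s}/\delta^s$ are $O(n^{-\varepsilon})$. Also $(n\delta)^{-1/2}\asymp\delta^s$.

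In Lemmas 1–6 we condition on the cell memberships. The observations in cell $c$ are then independent with a common law. We write $P_c$ for the law of $(\tilde T,\Delta)$ in that cell, and $H_c$, $F_c^d$, $f_c^d$ for its survival function, sub-distributions and sub-densities. Put $f_c=f_c^0+f_c^1$. The symbol $\operatorname{Var}_\pi$ denotes variance over cells with weights $\pi_c$.

We extend $r$ to $[0,1]$ with a comparable $C^s$ norm, taking $r\equiv1$ under Condition 2(a).

We also use an interpolation inequality. If $\|e\|_{C^s}\lesssim1$ and $I$ is an interval of length $\eta$, then at all points of the domain within $O(\eta)$ of $I$,
$$|e|+\eta|e'|\lesssim\Big(\eta^{-1}\int_Ie^2\Big)^{1/2}+\eta^s.\tag{3}$$
To see this, subtract a Taylor polynomial and use the equivalence of norms on polynomials of fixed degree.

**Lemma 1.** *The sub-densities of $P_x$ satisfy*
$$\psi(H_x)f^1_x=\partial_t\phi\{S(t\mid x)\},\qquad \psi(H_x)f^0_x=\gamma(t):=\partial_t\phi\{G(t)\},$$
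*so that (1) holds. They are bounded, Lipschitz in $t$, and Lipschitz in $w$ within a stratum. Moreover $\gamma\asymp f_x^0\asymp1$. With probability tending to one:*

*(a) $N_c\asymp n^{2/3}$ for all $c$;*

*(b) the empirical functions of all cells and of their three parts are uniformly within $\varrho_n$ of their expectations;*

*(c) under Condition 2(b), $\operatorname{Var}_\pi\{H_c(t)\}\gtrsim t^2$ for all $t\le\bar L$.*

*Proof.* The joint survival function is continuously differentiable on $[0,\bar L]^2$, and the sub-densities are minus its partial derivatives on the diagonal. This gives the two identities. The bounds follow because $\psi$ is Lipschitz and $1\le\psi\lesssim1$ on $[u_0,1]$.

Statements (a) and (b) follow from the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities and a union bound.

For (c), $H_x(t)$ is a bi-Lipschitz function of $S(t\mid x)$, so $\operatorname{Var}\{H_X(t)\}\gtrsim t^2$. The functions $\{1-H_x(t)\}/t$ are bounded and Lipschitz in $t$ and $w$. Their sample variance therefore converges uniformly in $t$, and it changes by $O(b)$ when each observation is replaced by its cell. ∎

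From now on we work on this event.

## B Proof of asymptotic results

**Lemma 2.** *Uniformly over $q\in\mathcal V$ and over $\tilde r$ in any fixed ball of $C^s[0,1]$, with $e=\tilde r/r-1$,*
$$U_n(\tilde r,q)=\sum_c\pi_c\int_0^{\bar L}e(H_c)(q_c-\bar q)\,\gamma\varpi\,dt+O_p(\delta^s\sqrt{\log n})\,\|q\|_n .$$

*Proof.* Let $\tilde\psi$ agree with $\tilde r(u)/u$ on $[u_0,1]$ and have bounded $C^s[0,1]$ norm. Condition on the first parts of the cells. Functions with $\|q\|_n=0$ contribute nothing. Modulo these, choose a $\|\cdot\|_n$-orthonormal basis $(q_j)$ of $\mathcal V$ in which each element is supported on one interval of the partition. Put $y_{jc}=(q_{jc}-\bar q_j)\varpi$.

If $q_j$ is supported in $[1-(l+1)\delta,1-l\delta]$ and $q_{jc}(t)\ne0$, then $l\delta\lesssim t+\varrho_n$. Hence $\varpi(t)\lesssim1/\{(l+1)\delta\}$. A variance is at most a second moment, so
$$\Lambda_j:=\sum_c\pi_c\int y_{jc}^2\,dt\lesssim\frac1{(l+1)\delta},\qquad \sum_j\Lambda_j\lesssim\frac{\log n}{\delta}.\tag{4}$$

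There are two stochastic terms. The first is
$$\Xi_j(\tilde\psi)=\sum_c\pi_c\int\tilde\psi(\hat H_{c,2})\,y_{jc}\,d(\hat F^0_{c,3}-F^0_c).$$
For a fixed function bounded by one in place of $\tilde\psi$, its second moment is $\lesssim\Lambda_j/n$, by independence of the third parts. Writing $\tilde\psi(u)=\tilde\psi(0)+\int_0^1\tilde\psi'(v)I(u>v)\,dv$ gives $E\sup_{\tilde r}\Xi_j(\tilde\psi)^2\lesssim\Lambda_j/n$.

The second term is
$$\Xi_j'(\tilde\psi)=\sum_c\pi_c\int\tilde\psi'(H_c)(\hat H_{c,2}-H_c)\,y_{jc}f^0_c\,dt=\int\tilde\psi'(u)\,\Theta_j(u)\,du,$$
where the substitution $u=H_c(t)$ gives
$$\Theta_j(u)=\sum_{c:\,H_c(\bar L)\le u}\pi_c\big\{(\hat H_{c,2}-H_c)\,y_{jc}f_c^0/f_c\big\}\{H_c^{-1}(u)\}.$$
The summands are independent and centered, and they do not involve $\tilde r$. Thus $E\sup_{\tilde r}\Xi_j'(\tilde\psi)^2\lesssim\int E\Theta_j^2\,du\lesssim\Lambda_j/n$.

By (4) and the Cauchy–Schwarz inequality, the two terms contribute $O_p\{\sqrt{\log n/(n\delta)}\}\|q\|_n$ for a general $q$.

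The Taylor remainder of $\tilde\psi(\hat H_{c,2})$ about $H_c$ is $O(\varrho_n^{\bar s})$. Within a cell, $|H_X-H_c|\lesssim b$ and $E(H_X\mid c)=H_c$. Hence
$$f_c^0=\gamma\,E\{1/\psi(H_X)\mid c\}=\gamma/\psi(H_c)+O(b^{\bar s}).$$
These two errors contribute $O(\varrho_n^{\bar s}\sqrt{\log n})\|q\|_n$, because $\int\varpi\lesssim\log n$. What remains is the stated main term with $e+1$ in place of $e$. The constant drops out since $\sum_c\pi_c(q_c-\bar q)=0$. ∎

The next lemma is the stability estimate for the generator. Its iteration toward time zero is a quantitative version of an argument of Elbers and Ridder (1982).

**Lemma 3.** *Suppose that Lemma 1(c) holds, $e(1)=0$ and $\|e\|_{C^s[u_0,1]}\lesssim1$. Put*
$$\mathcal N^2=\sum_c\pi_c\int_0^{\bar L}e(H_c)^2\varpi\,dt,\qquad \mathcal E=\int_0^{\bar L}\operatorname{Var}_\pi\{e(H_c)\}\,\varpi\,dt .$$
*Then $\mathcal N^2\lesssim(\log n)^2(\mathcal E+\delta^{2s})$ for large $n$.*

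*Proof.* Define
$$\mathcal N_c(t)^2=\int_0^te(H_c)^2\varpi,\qquad \mathcal N(t)^2=\sum_c\pi_c\mathcal N_c(t)^2,\qquad d_{cc'}^2=\int_0^{\bar L}\{e(H_c)-e(H_{c'})\}^2\varpi .$$
Then $\sum_{c,c'}\pi_c\pi_{c'}d_{cc'}^2=2\mathcal E$.

The variable $\{1-H_c(t)\}/t$ is bounded and has variance bounded below. So there is a constant $\kappa>0$ such that, for each $t>0$, the set $\mathcal S_t$ of pairs with $H_{c'}(t)-H_c(t)\ge\kappa t$ has $\pi\otimes\pi$-mass at least $\kappa$. Letting $t\to0$ in the variance bound, the same is true of the set $\mathcal S_0$ of pairs with $f_c(0)-f_{c'}(0)\ge\kappa$.

Average the inequality $\mathcal N_{c''}(t')^2\le2\mathcal N_{c'}(t')^2+2d_{c'c''}^2$ over $c''$ and over $(c,c')\in\mathcal S_t$. This gives, for all $t$ and $t'$,
$$\mathcal N(t')^2\lesssim\mathcal E+\sum_{(c,c')\in\mathcal S_t}\pi_c\pi_{c'}\mathcal N_{c'}(t')^2.\tag{5}$$

*Early times.* Fix $(c,c')\in\mathcal S_0$. Put $\tilde e(v)=e(1-v)$ and $\sigma(v)=1-H_{c'}\{H_c^{-1}(1-v)\}$. Then $\sigma(0)=0$ and $\sigma'(v)=\theta+O(v)$, where $\theta=f_{c'}(0)/f_c(0)$ is bounded away from 0 and 1.

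Choose a small constant $v_0$ such that $\sigma(v)\le(1+\theta)v/2$ on $[0,v_0]$. The function $D=\tilde e-\tilde e\circ\sigma$ satisfies
$$\int_0^{v_0}\frac{D(v)^2}{v+\delta}\,dv\lesssim d_{cc'}^2.$$

Let $\mathsf p$ be the Taylor polynomial of $\tilde e$ at 0, and let $\|\mathsf p\|$ be its supremum norm on $[0,\delta]$. On that interval,
$$D(v)=\mathsf p(v)-\mathsf p(\theta v)+O(\delta^s+\delta\|\mathsf p\|).$$
The polynomial $\mathsf p$ has no constant term. The map $\mathsf p\mapsto\mathsf p-\mathsf p(\theta\,\cdot)$ multiplies its coefficients by $1-\theta^j$, which is bounded below. Equivalence of norms gives $\|\mathsf p\|\lesssim d_{cc'}+\delta^s+\delta\|\mathsf p\|$, and hence
$$\sup_{[0,\delta]}|\tilde e|\lesssim d_{cc'}+\delta^s.$$

For $v\in[\delta,v_0]$, let $l(v)\lesssim\log n$ be the first index $l$ at which the iterate $\sigma^l(v)$ falls below $\delta$. Then
$$\tilde e(v)=\sum_{l<l(v)}D\{\sigma^l(v)\}+\tilde e\{\sigma^{l(v)}(v)\}.$$
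We have $d\log\sigma/d\log v=1+O(v)$, and the iterates decrease geometrically. Therefore $d\log\sigma^l/d\log v\asymp1$ uniformly in $l$, provided $v_0$ is small enough. Each term $D(\sigma^l)I(\sigma^l\ge\delta)$ thus has norm $\lesssim d_{cc'}$ in $L^2([\delta,v_0],dv/v)$. It follows that
$$\int_0^{v_0}\frac{\tilde e(v)^2}{v+\delta}\,dv\lesssim(\log n)^2(d_{cc'}^2+\delta^{2s}).$$
The same bound holds for $\mathcal N_{c'}(t_*)^2$, for a small constant $t_*>0$. By (5),
$$\mathcal N(t_*)^2\lesssim(\log n)^2(\mathcal E+\delta^{2s}).$$

*Later times.* Let $t\ge t_*$ and $t'=\min(t+\kappa t_*/\bar f,\bar L)$, where $\bar f$ is a constant bounding the $f_c$. For $(c,c')\in\mathcal S_t$ we have $H_{c'}(t')\ge H_c(t)$. Changing variables twice gives
$$\mathcal N_{c'}(t')^2\lesssim\int_{H_c(t)}^1\frac{e(u)^2}{1-u+\delta}\,du\lesssim\mathcal N_c(t)^2 .$$
By (5), $\mathcal N(t')^2\lesssim\mathcal E+\mathcal N(t)^2$. A bounded number of such steps reaches $\bar L$. ∎

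Put $u_n=\inf_xH_x(\bar L)+\kappa_1/J$. Since $f_x^0\gtrsim1$ and $\varrho_nJ\to0$, the constant $\kappa_1>0$ can be chosen so that $\hat H_c(t_{J-1})\ge u_n+\kappa_1/J$ for every cell.

**Lemma 4.** *With probability tending to one, $\|\hat r\|_{C^s}\lesssim1$. Moreover,*
$$\|\hat\psi-\psi\|_{L^2[u_n,1]}=\tilde O_p(\delta^s),\qquad \|\hat\psi-\psi\|_{C^1[u_n,1]}=O_p(n^{-\varepsilon}).$$

*Proof.* By Lemma 2, $r$ satisfies (2) with probability tending to one. A minimizer then exists by the Arzelà–Ascoli theorem, and $\|\hat r-1\|_{C^s}\le\|r-1\|_{C^s}$. Under Condition 2(a) this forces $\hat r\equiv1$, which proves the lemma in that case.

Under Condition 2(b), let $e=\hat r/r-1$. Choose $q\in\mathcal V$ with $|q-e|\lesssim\delta^s$ on $[u_0,1]$. Divide $[0,\bar L]$ into intervals of length of order $\delta$, on each of which $\varpi$ is constant up to a bounded factor. Apply (3) to their images under $H_c$, and use $|\hat H_{c,1}-H_c|\le\varrho_n$. This gives
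$$\mathcal D:=\Big[\sum_c\pi_c\int\{q_c-e(H_c)\}^2\varpi\Big]^{1/2}\lesssim\frac{\varrho_n}{\delta}\mathcal N+\delta^s\sqrt{\log n}.$$

The main term in Lemma 2 is at least $(\inf\gamma)\mathcal E-(\sup\gamma)\mathcal N\mathcal D$. By (2) and Lemma 2, it is at most $2\delta^s\log n\,(\mathcal N+\mathcal D)$ with probability tending to one. Lemma 3 now yields
$$\mathcal N^2\lesssim(\log n)^2\Big\{\frac{\varrho_n}{\delta}\mathcal N^2+\delta^s\log n\,\mathcal N+\delta^{2s}(\log n)^2\Big\}.$$
Since $\varrho_n/\delta=O(n^{-\varepsilon})$, we obtain $\mathcal N\lesssim\delta^s(\log n)^3$.

By Lipschitz continuity in $w$, the cells with $H_c(\bar L)\le u_n$ have total weight $\gtrsim1/J$. Hence $\int_{u_n}^1e^2\lesssim J\mathcal N^2$, which is the first bound. The second follows from (3) with $\eta=\delta^{1/2}$. ∎

Call a family $R_c(t)$, $t\le t_{J-1}$, *negligible* if, with probability tending to one, $|R_c(t)|\le K_nD_c(t)$ for all $c$ and $t$, where $K_n=\tilde O_p(\delta^s)$ and $E\{D_c(t)^2\}\le t$.

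**Lemma 5.** *Up to negligible remainders,*
$$\hat A^d_c(t)=\frac1{N_c}\sum_{i\in c}\{A^d(t;P_{X_i})+a^d_t(O_i;P_{X_i})\},\qquad \hat S_c(t)=\frac1{N_c}\sum_{i\in c}\Big[S(t\mid X_i)-\frac{a^1_t(O_i;P_{X_i})}{\psi\{S(t\mid X_i)\}}\Big].$$

*Proof.* Let $\hat P_c$ be the empirical law and $\hat F_c=1-\hat H_c$, so that $E\hat F_c(t)\lesssim t$. We repeatedly use the bound
$$|a^d_t|\lesssim I(\tilde T\le t)+t.\tag{6}$$

*Replacing $\hat\psi$ by $\psi$.* The values $\hat H_c(\tilde T_i-)$ with $\tilde T_i\le t$ are distinct multiples of $1/N_c$ in $(\hat H_c(t),1]$, and $\hat\psi-\psi$ is Lipschitz. Comparing a Riemann sum with its integral gives
$$|\hat A^d_c(t)-A^d(t;\hat P_c)|\lesssim\hat F_c(t)^{1/2}\big\{\|\hat\psi-\psi\|_{L^2[u_n,1]}+N_c^{-1}\big\}.\tag{7}$$
The right side of (7) also bounds $|\hat\phi-\phi|$ on $[\hat H_c(t),1]$.

Because $\psi$ is nonincreasing, $S(t;\hat P_c)\ge\hat H_c(t)\ge u_n+\kappa_1/J$. By Lemma 4, $\hat\psi\ge1/2$ on $[u_n,1]$ with probability tending to one. So the root $\hat S_c(t)$ exists, and (7) also bounds $|\hat S_c(t)-S(t;\hat P_c)|$. These differences are negligible.

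*Linearizing at $P_c$.* Let $\bar a_t$ be the cell average of $a_t^d(O_i;P_c)$. Taylor expansion of $\psi$ gives
$$A^d(t;\hat P_c)-A^d(t;P_c)=\bar a_t+\int_0^t\psi'(H_c)\{\hat H_c(v-)-H_c(v)\}\,d(\hat F^d_c-F^d_c)+O\{\varrho_n^{\bar s}\hat F_c(t)\}.$$
The integral is a V-statistic of order two. Its kernel is centered in each argument and has second moment $O(t)$, including on the diagonal. Its $L^2$ norm is therefore $O(\sqrt t/N_c)$, so the last two terms are negligible.

Integration by parts shows that the left side is $O(\varrho_n)$, while $E\bar a_t^2\lesssim t/N_c$. The square of the left side is thus negligible. Since $\phi^{-1}$ has a bounded second derivative on $[0,\phi(u_0)]$, the corresponding expansion of $S(t;\hat P_c)$ follows.

*Replacing $P_c$ by $P_{X_i}$.* Within a cell, $|f_X^d-f_c^d|\lesssim b$ and $|H_X(t)-H_c(t)|\lesssim bt$, and both differences have mean zero. The first-order terms of a Taylor expansion therefore cancel, which gives
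$$E\{A^d(t;P_X)\mid c\}-A^d(t;P_c)=O(tb^{\bar s}).$$
The same holds for $S$. In addition, Hölder continuity of $\psi'$ gives
$$|a^d_t(O;P_x)-a^d_t(O;P_c)|\lesssim b^{\bar s-1}\{I(\tilde T\le t)+t\}.$$
Each influence function has mean zero under its own law. So the change in each summand has mean $O(tb^{\bar s})$ and variance $O(tb^{2\bar s-2})$. As $N_c^{-1/2}\asymp b$, the change in the cell average has $L^2$ norm $O(\sqrt t\,b^{\bar s})$, which is negligible. ∎

Let $\beta_{n,k}$ minimize $E(\xi_n-\beta^T\mathbf a)^2+|\beta|^2/J$, with the functions and the expectation taken at $P_{x_k}$.

**Lemma 6.** *We have $|\beta_{n,k}|\lesssim\sqrt J$ and $\xi_n-\beta_{n,k}^T\mathbf a\to\xi_k^*$ in $L^2(P_{x_k})$. Moreover, $|\hat\beta_k-\beta_{n,k}|=O_p(n^{-\varepsilon})$ and $\hat v_k\to v_k$ in probability.*

*Proof.* By (6) and Minkowski's inequality, uniformly in $x$,
$$\|\xi\|_{L^2(P_x)}\lesssim\int t^{1/2}\nu(dt),\qquad \|\xi-\xi_n\|_{L^2(P_x)}\lesssim\int_{(0,1/J)}t^{1/2}\nu(dt)\to0 .\tag{8}$$
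Comparison with $\beta=0$ gives the bound on $\beta_{n,k}$.

The map $t\mapsto a^0_t$ is continuous in $L^2$. Any fixed finite combination of these functions can therefore be approximated on the grid with a vanishing penalty. So the limit superior of the minimized criterion is at most $v_k$, and the $L^2$ convergence follows from Pythagoras' theorem.

The empirical functions of cell $c_k$ are within $O(\varrho_n)$ of those of $P_{x_k}$. Together with Lemma 4, this shows that the plug-in values of $a_t^d$ and $S$ have error $O_p(n^{-\varepsilon})$, uniformly in $i$ and $t\le t_{J-1}$. For the integral of $\psi'(H)$ against $\hat F^d-F^d$, approximate the Hölder function $\psi'(H)$ by a step function of mesh $\varrho_n^{1/2}$.

Since $\nu[1/J,L]\lesssim\sqrt J$, all regression variables are bounded by powers of $\log n$ and have error $O_p(n^{-\varepsilon})$. By Chebyshev's inequality, their empirical second moments are within $O_p(n^{-\varepsilon})$ of those under $P_{x_k}$. The penalized Gram matrix has eigenvalues at least $1/J$, and the last two claims follow. ∎

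**Proof of Theorem 1.** Write $\xi_i=\xi(O_i;P_{X_i})$ and $\mathbf a_i=\mathbf a(O_i;P_{X_i})$. Both are centered given $X_i$. By (1) and Lemma 5,
$$\sum_c\pi_c\hat{\mathbf A}_c=[\phi\{G(t_j)\}]_j+\tilde O_p(\delta^s).$$
The kernel window meets $O(h/b)$ cells, each of total absolute weight $O_p(b/h)$. Integrating Lemma 5 against $\nu$ gives
$$\sum_i\omega_i\hat Y_i=\sum_i\bar\omega_i\{m(X_i)+\xi_i-\hat\beta_{k(i)}^T\mathbf a_i\}+\tilde O_p(\delta^s),$$
where $\bar\omega_i$ is the average weight in the cell of $i$.

The differences $\bar\omega_i-\omega_i$ sum to zero in each cell and are $O_p\{b/(nh^2)\}$. The function $m$ varies by $O(b)$ within a cell. Therefore
$$\sum_i\omega_i\hat Y_i=\sum_i\omega_i\{m(X_i)+\xi_i-\hat\beta_{k(i)}^T\mathbf a_i\}+\tilde O_p\Big(\delta^s+\frac{b^2}h+\frac{b}{h\sqrt{nh}}\Big).\tag{9}$$
The remainder is $o_p\{(nh)^{-1/2}\}$ because $1/(2s+1)<\alpha<1/3$. By (8) and Lemma 6, we may replace $\xi$ by $\xi_n$ and $\hat\beta_k$ by $\beta_{n,k}$ at the same cost.

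Put
$$e_{ni}=m(X_i)-\tau Z_i-\{\mu(W_i)-\tau p(W_i)\}+(\xi_n-\beta_{n,k(i)}^T\mathbf a)(O_i;P_{X_i}).$$
Since $[\mu-\tau p]=0$ and $nh^5=O(1)$, the facts in Section 2 give
$$\sum_i\omega_i(\hat Y_i-\tau Z_i)=h^2\tau^ZB+\sum_i\omega_ie_{ni}+o_p\{(nh)^{-1/2}\}.\tag{10}$$

Given the forcing variables, the $e_{ni}$ are independent, centered and bounded by a power of $\log n$. Moving from $x_k$ to a point within distance $h$ changes the second moment of $\xi_n-\beta_{n,k}^T\mathbf a$ by at most $h^{\bar s-1}$ times a power of $\log n$. By Lemma 6, the conditional variances of the $e_{ni}$ thus converge to $\sigma_\pm^2$ uniformly over the window.

The Lindeberg theorem gives $\sqrt{nh}\sum_i\omega_ie_{ni}\to N\{0,\upsilon(\sigma_+^2+\sigma_-^2)\}$. Dividing (10) by $\sum_i\omega_iZ_i=\tau^Z+o_p(1)$ proves the theorem, and Corollary 1 is a special case.

Finally, $\hat m_{c_k}\to m(x_k)$ by Lemma 5, $\hat v_k\to v_k$ by Lemma 6, and $\hat p_k\to p_k$, all in probability. Hence $nh\hat V\to\Sigma$ in probability. ∎

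**Proof of Theorem 2.** Fix $x$. Let $\lambda^d=f^d/H$ be the cause-specific hazards, and let $\mathcal M^d$ be the associated counting process martingales. Put $\Lambda=-\log H$ and $R(y)=r(e^{-y})$, so that $A^d(t)=\int_0^tR(\Lambda)\lambda^d$.

*(a) Scores.* With $\phi$ and $G$ fixed, the model requires $\lambda^0=\gamma/R(\Lambda)$. For Lipschitz $\eta$ and small $\epsilon$, solve
$$\Lambda_\epsilon'=\lambda^1(1+\epsilon\eta)+\gamma/R(\Lambda_\epsilon),\qquad\Lambda_\epsilon(0)=0.$$
The resulting hazards arise from Condition 1 with failure margin $\phi^{-1}(A^1_\epsilon)$. This defines the alternatives in Section 4.3. Because $R$ is continuously differentiable, the likelihood ratio is $1+\epsilon\zeta+o(\epsilon)$ uniformly, where
$$\zeta=\int_0^{\bar L}\eta\,d\mathcal M^1-\int_0^{\bar L}\frac{R'(\Lambda)}{R(\Lambda)}\,y\,d\mathcal M^0,\qquad y'=\eta\lambda^1-\frac{R'(\Lambda)}{R(\Lambda)}\lambda^0y,\quad y(0)=0.\tag{11}$$

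By the martingale representation theorem for jump processes (Davis, 1976), every centered square-integrable function of the observation stopped at $\bar L$ has the form $q=\int\eta^1d\mathcal M^1+\int\eta^0d\mathcal M^0$ with $\eta^d\in L^2(\lambda^d\,dt)$. For bounded $\eta^d$, differentiating $A^0(t)$ along the hazards $\lambda^d(1+\epsilon\eta^d)$ gives
$$E(q\,a^0_t)=\int_0^t\lambda^0\{R'(\Lambda)y+R(\Lambda)\eta^0\},\qquad y(t)=\int_0^t(\eta^0\lambda^0+\eta^1\lambda^1).$$
This extends to all $q$ by continuity.

Thus $q$ is orthogonal to every $a^0_t$ exactly when it has the form (11) with $\eta\in L^2(\lambda^1dt)$. The map $\eta\mapsto\zeta$ is continuous, and Lipschitz functions are dense. So $\xi^*_k$ is an $L^2$ limit of scores at $x_k$, and $E(\zeta\xi)=E(\zeta\xi_k^*)$ for every such score.

*The bound.* Let $E_\pm$ denote expectation given $W=w_0\pm$, and let $\int_\pm$ denote integration over the corresponding half-line. With $k=k(X)$, put
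$$\bar\zeta=\zeta_k+\chi_k-E_\pm\chi_k,\qquad e^*=m(x_k)-\tau z_k-E_\pm\{m(x_k)-\tau z_k\}+\xi_k^*,$$
so that $E_\pm(e^{*2})=\sigma_\pm^2$. The uniform expansion of the likelihood ratio shows that $(P_{n,\theta})$ is locally asymptotically normal, with information
$$I=g(w_0)\sum_\pm E_\pm(\bar\zeta^2)\int_\pm\varkappa^2.$$
The derivative of $S(t\mid x)$ in $\epsilon$ is $O(t)$, so $m$ can be differentiated under the integral. It follows that $\sqrt{nh}\{\tau_h(P_{n,\theta})-\tau_h(P)\}\to\theta D$, where
$$D=\frac1{\tau^Z}\sum_\pm E_\pm(e^*\bar\zeta)\int_\pm K^*\varkappa .$$

By (10), $\sqrt{nh}\{\hat\tau-\tau_h(P)\}$ and the central sequence are jointly asymptotically normal with covariance $D$. Le Cam's third lemma shows that $\hat\tau$ is regular.

By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of any regular estimator is the convolution of $N(0,D^2/I)$ with another law. Take $\varkappa=K^*$ and $\chi_k=m(x_k)-\tau z_k$, and let $\zeta_k\to\xi_k^*$. Then $D^2/I\to\Sigma$ if $\Sigma>0$. If $\Sigma=0$, there is nothing to prove.

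*(b)* Under independence, $a^d_t=\int_0^tH^{-1}d\mathcal M^d$. The two martingales are orthogonal, so $\xi_k^*=\xi$. We next verify the identity of Robins and Rotnitzky (1992),
$$m(X)+\xi=\frac{\Delta Y}{G(\tilde T)}+\int_0^L\frac{Q(u,X)}{G(u)}\,d\mathcal M^0(u).$$
By linearity in $\nu$, it suffices to take $Y=-I(T\le t)$. Direct integration gives
$$\int_0^t\frac{d\mathcal M^0+d\mathcal M^1}{H}=1-\frac{I(\tilde T>t)}{H(t)},\qquad \int_0^t\frac{d\mathcal M^0}{G}=1-\frac{\Delta I(\tilde T\le t)}{G(\tilde T)}-\frac{I(\tilde T>t)}{G(t)} .$$
Both sides of the identity therefore equal $I(\tilde T>t)/G(t)-1+S(t\mid X)\int_0^tH^{-1}d\mathcal M^0$.

The DR transformation with working regression $Q^*$ is consequently $m(X)+\xi+\int_0^L(Q^*-Q)G^{-1}d\mathcal M^0$. Given $X$, the last term is centered and orthogonal to $\xi$, and its variance is $\int_0^L(Q^*-Q)^2SG^{-2}d(1-G)$. Averaging over $Z$ and letting $w\to w_0\pm$ gives the formula. ∎

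**Proof of Theorem 3.** The bounds leading to (9) depend only on the constants in the conditions. Moreover $|\hat\beta_k|\lesssim J$ with probability tending to one, by comparison with $\beta=0$. For $h\asymp n^{-1/5}$, the main term in (9) is $\tau+\tilde O_p(n^{-2/5})$ uniformly, and $b^2/h\asymp n^{-7/15}$. This proves the upper bound.

For the lower bound, let $\varsigma=2\pi/\log2$. By uniqueness of Laplace transforms, we may rescale time so that
$$\mathcal I=\int t^{1+\mathrm i\varsigma}e^{-3t}\nu(dt)\ne0.$$
Let $\chi$ be a smooth function equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. For $\epsilon\in\{0,\delta^s\}$ and a phase $\vartheta$ to be chosen, put
$$R(y)=1+\epsilon\,\chi(y/\delta)\cos(\varsigma\log y+\vartheta),\qquad \Phi(y)=\int_0^yR,\qquad \phi(u)=\Phi(-\log u).$$
Take $W$ uniform, and define the margins on the two sides by
$$\phi\{G(t)\}=\phi\{S_-(t)\}=\tfrac12\Phi(2t),\qquad \phi\{S_+(t)\}=\Phi(4t)-\tfrac12\Phi(2t).$$
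The $C^s$ norm of $R$ is bounded on bounded sets, and $|R'|\lesssim\epsilon/\delta\to0$. Hence $R+R'>0$, so $\phi$ is convex. Both laws belong to $\mathcal P$ for suitable $M$ and $u_0$.

Under both laws, $H_-(t)=e^{-2t}$ and $H_+(t)=e^{-4t}$. By Lemma 1, the cause-specific censoring hazard is 1 on the left and $R(2t)/R(4t)$ on the right. This ratio is $1+O(\epsilon)$, and it equals 1 for $t\ge\delta/2$. The Kullback–Leibler divergence between the two samples is therefore $O(n\delta^{2s+1})=O(1)$.

Let $\Omega(y)=\operatorname{Re}\{e^{\mathrm i\vartheta}y^{1+\mathrm i\varsigma}/(1+\mathrm i\varsigma)\}$. Then $\Omega(2y)=2\Omega(y)$ and $\Phi(y)=y+\epsilon\Omega(y)+O\{\epsilon\min(y,\delta)\}$. Inverting $\Phi$ gives, up to errors $O\{\epsilon\min(t,\delta)+\epsilon^2t\}$,
$$-\log S_-(t)=t,\qquad -\log S_+(t)=3t+\epsilon\{3\Omega(t)-\Omega(3t)\}.$$
Since $\int\min(t,\delta)\,\nu(dt)\to0$, the two values of $\tau$ differ by
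$$-3\delta^s\operatorname{Re}\Big\{e^{\mathrm i\vartheta}\,\frac{1-3^{\mathrm i\varsigma}}{1+\mathrm i\varsigma}\,\mathcal I\Big\}+o(\delta^s).$$
We have $3^{\mathrm i\varsigma}\ne1$, because $\log_23$ is not an integer. Choose $\vartheta$ so that the real part is nonzero. Two laws with bounded Kullback–Leibler divergence cannot be tested against each other with vanishing error (Tsybakov, 2009, Theorem 2.2), which gives the lower bound. ∎

## References

Adeleke, M. O., Baio, G. and O'Keeffe, A. G. (2022). Regression discontinuity designs for time-to-event outcomes: an approach using accelerated failure time models. *J. R. Statist. Soc. A* **185**, 1216–1246.

Braekers, R. and Veraverbeke, N. (2005). A copula-graphic estimator for the conditional survival function under dependent censoring. *Canad. J. Statist.* **33**, 429–447.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36**, 2055–2084.

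Calonico, S., Cattaneo, M. D., Farrell, M. H. and Titiunik, R. (2019). Regression discontinuity designs using covariates. *Rev. Econ. Stat.* **101**, 442–451.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Cho, Y., Hu, C. and Ghosh, D. (2019). Analysis of regression discontinuity designs using censored data. arXiv:1908.03646.

Crommen, G., Beyhum, J. and Van Keilegom, I. (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* **110**, 721–738.

Davis, M. H. A. (1976). The representation of martingales of jump processes. *SIAM J. Control Optim.* **14**, 623–638.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* **49**, 403–409.

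Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall.

Hahn, J., Todd, P. and Van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* **69**, 201–209.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* **76**, 325–330.

Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2023). Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* **24**, 1572–1585.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Oakes, D. (1989). Bivariate survival models induced by frailties. *J. Amer. Statist. Assoc.* **84**, 487–493.

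Rivest, L.-P. and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *J. Multivariate Anal.* **79**, 138–155.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, 297–331. Birkhäuser.

Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

Schuessler, M., Sverdrup, E., Tibshirani, R. and Wager, S. (2026). Nonparametric regression discontinuity designs with survival outcomes. arXiv:2604.03502.

Stoltenberg, E. A. (2022). Regression discontinuity design with right-censored survival data. arXiv:2210.02548.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

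Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72**, 20–22.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* **82**, 127–138.
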